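# Fast-Forwarding Gaussian Mean Shift in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerations of mean shift that control their error make each iteration cheap, but they still execute every iteration. We show that for the Gaussian kernel in any fixed dimension this is unnecessary. For every $\gamma>0$, a deterministic algorithm carries all $N$ data points through $T$ iterations, with an error of at most $\tau$ bandwidths in every iteration, in time $O(NK(N+T+1/\tau)^\gamma)$. Here $K\le N$ is the number of bandwidth-sized cells that contain data. Apart from logarithmic bit length, nothing is assumed about the data. For inverse-polynomial tolerances, a complete run thus costs at most about one naive iteration, and takes almost linear time when $K=N^{o(1)}$. The proof shows that noisy gradient ascent on a polynomial of fixed degree, with a step size matched to its curvature, is approximated by few polynomial curves. The constants are not effective, and the result is theoretical.

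## 1 Introduction

This paper shows that the running time of Gaussian mean shift (MS) in fixed dimension can be made almost independent of the number of iterations. MS clusters $N$ points by repeatedly replacing each with a kernel-weighted average of the data, and is a standard tool in image segmentation (Comaniciu & Meer, 2002). A naive run of $T$ iterations costs $N^2T$. Wang, Lee, Gray and Rehg (2007) argued that an acceleration should have a guaranteed error and a reproducible output. Their dual-tree method, DT-MS, bounds the error of every iteration.

Fast summation reduces the factor $N^2$, but it leaves the factor $T$, which need not be small. For two points two bandwidths apart the iteration is $x\mapsto\tanh x$, and its steps fall below $\epsilon$ only after order $\epsilon^{-2/3}$ iterations. In higher dimensions long runs are hard to shorten because they are *stiff*. A point creeps along a curved ridge while being pulled sharply onto it, and the ridge may branch or turn unstable. A faster optimizer may then end in a different cluster.

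We introduce fast-forward mean shift (FF-MS). It keeps an error guarantee for every iteration while executing long stretches of iterations at once. There are three contributions, all for fixed dimension:

1. An algorithm that computes $T$ iterations of Gaussian MS from all data points, with error $\tau$ per iteration, in time $O(NKW^\gamma)$ (Theorem 3). Here $W=N+T+1/\tau$, coordinates have $O(\log W)$ bits, $K$ counts the occupied bandwidth-sized cells, and $\gamma>0$ is arbitrary. No separation, nondegeneracy or sampling assumption is made.
2. A structure theorem for noisy gradient ascent on a polynomial $P$ of fixed degree with $\nabla^2P\succeq-I$. Its orbits are approximated by few polynomial curves, uniformly in the coefficients of $P$ (Theorem 1).
3. A predictor-corrector method that finds such curves without any stability assumption (Theorem 2).

### 1.1 Mean shift

Let $X_R\subset\mathbb R^D$ be the $N$ data points, which are also the queries. We measure length in bandwidths, and let $K$ be the number of cells of the unit grid that contain data. Put

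$$f(x)=\sum_{p\in X_R}e^{-|x-p|^2/2},\qquad \varphi=\ln f,\qquad m(x)=\frac{\sum_p p\,e^{-|x-p|^2/2}}{f(x)}=x+\nabla\varphi(x).$$

MS applies $m$ to every query until, in some iteration, all queries move by less than $\epsilon$.

A *$\tau$-orbit* of a map $M$ is a sequence with $|x_{t+1}-M(x_t)|\le\tau$ for all $t$. For $M=m$ this is a translation-invariant form of the guarantee of DT-MS. It implies their relative $L_1$ bound once the data are translated to have all coordinates at least 1.

The function $\varphi(x)+|x|^2/2$ is a log-sum-exp, hence convex. This gives the quadratic bound of Fashing and Tomasi (2005) in the form

$$\varphi(x')\ge\varphi(x)+\tfrac12|\nabla\varphi(x)|^2-\tfrac12|x'-m(x)|^2. \tag{1}$$

Accordingly, we call a polynomial $P$ *admissible* if $\nabla^2P\succeq-I$ everywhere, and write $M(x)=x+\nabla P(x)$. An admissible $P$ need not be concave.

The dimension and all degrees are fixed, and constants may depend on them. Running times count bit operations.

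### 1.2 Previous acceleration methods

Series expansions (Greengard & Strain, 1991; Yang et al., 2003; Aggarwal & Alman, 2022), hashing (Georgescu et al., 2003) and DT-MS accelerate a single iteration. In fixed dimension the fast Gauss transform gives total time $NT$ up to polylogarithmic factors. Newton steps and the merging of nearby trajectories reduce the number of iterations, but give up the per-iteration guarantee (Carreira-Perpiñán, 2006, 2015). Algorithms that find some stationary point in fixed dimension (Bubeck & Mikulincer, 2020; Ou et al., 2027) need not follow the trajectory of a query.

In numerical analysis, the rigorous bounds of Pouly and Graça (2016) for polynomial differential equations are polynomial in the time horizon. Stiff solvers take long steps by damping fast stable modes (Eriksson et al., 2003; Gear & Kevrekidis, 2003). Two recent preprints establish non-oscillation of continuous-time gradient trajectories (arXiv:2612.21513; arXiv:2612.33902). Theorem 1 is related in spirit, but it concerns discrete orbits with errors and does not use those results. We know of no earlier bound for following MS in every fixed dimension that is subpolynomial in $T$.

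Several ingredients are borrowed. Lemma 1 is a Bernstein-type inequality (cf. Roytwarf & Yomdin, 1997). Lemma 2(a) is due to Yomdin (1983), and its use to bound path length follows D'Acunto and Kurdyka (2006). Lemma 3 is a version for sequences of Teissier's (1973) condition (c). The blow-up argument comes from partial regularity theory (Giaquinta, 1983), the moving eigenframe from Kato (1950), and defect correction from numerical analysis (Stetter, 1978).

## 2 Fast-forward mean shift

FF-MS replaces $\varphi$ locally by an admissible polynomial, and represents many consecutive iterates by one polynomial curve $k\mapsto c(k)$. This plan raises three questions. Are few curves enough? Can the error of a curve be corrected without visiting its steps? Can the curves be found one after another? Sections 2.1 to 2.3 answer them.

**Semialgebraic tools.** Semialgebraic sets or functions have *bounded complexity* if they are described by boundedly many polynomials of bounded degree, with arbitrary real coefficients. Quantifier elimination, choice, monotonicity and $C^k$ cell decomposition all preserve bounded complexity (van den Dries, 1998). We also use the following theorem (Bröcker, 1992; Lion & Speissegger, 2004): *a Hausdorff limit of compact semialgebraic sets of bounded complexity and dimension at most $k$ is semialgebraic, of dimension at most $k$.*

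For a nonzero polynomial $Q(s,Y)=\sum_ja_j(s)Y^j$, let $Z(Q)$ be the set of complex zeros of those $a_j$ that do not vanish identically.

**Lemma 1.** *Let $\Omega\subset\mathbb C$ be connected, with $0<\operatorname{diam}\Omega\le\operatorname{dist}(\Omega,Z(Q))$. If $g$ is continuous and $Q(s,g(s))=0$ on $\Omega$, then $\sup_\Omega|g|\le C\inf_\Omega|g|$, where $C$ depends only on $\deg Q$.*

**Proof:** Each nonzero $|a_j|$ varies by a bounded factor on $\Omega$. Where $g\ne0$, two of the nonzero terms $a_jg^j$ have comparable moduli, since the terms sum to zero. So $|g(s)|$ is either zero or comparable to one of boundedly many positive numbers independent of $s$. The claim follows because $|g|(\Omega)$ is connected. □

Consequently, $C^1$ semialgebraic functions $g_\nu$ of bounded complexity cannot satisfy

$$|g_\nu'|>R_\nu|g_\nu|,\qquad R_\nu\to\infty, \tag{2}$$

on intervals whose lengths are bounded below. Indeed, each $g_\nu$ satisfies an equation $Q_\nu=0$ of bounded degree, and Lemma 1 applies on a subinterval whose length is bounded below.

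**Lemma 2.** *(a) Let $P$ be a polynomial of bounded degree and $B$ a ball of radius $\rho$. Then $\{P(x):x\in B,\ |\nabla P(x)|\le v\}$ is a union of $O(1)$ intervals of total length $O(v\rho)$.*

*(b) For a polynomial $\Psi(t,y)$ of bounded degree there are $O(1)$ semialgebraic functions $\lambda_j(t)$ of bounded complexity such that $\min_j|\Psi(t,y)-\lambda_j(t)|\le C|\nabla_y\Psi(t,y)|$ whenever $|y|\le1$.*

**Proof:** (a) The set has bounded complexity. For each $s$ in it, choose semialgebraically $x(s)\in B$ with $P(x(s))=s$ and $|\nabla P(x(s))|\le v$. Then $1\le v|x'(s)|$ with finitely many exceptions, and $x(\cdot)$ has total variation $O(\rho)$.

(b) Let $\lambda_j(t)$ be the endpoints of the intervals of monotonicity of $s\mapsto\min\{|\nabla_y\Psi(t,y)|:|y|\le1,\ \Psi(t,y)=s\}$. From $s=\Psi(t,y)$, move to an endpoint in a direction in which this function does not increase. The open interval traversed lies in the set of (a) with $v=|\nabla_y\Psi(t,y)|$. □

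**Lemma 3.** *Let $U\subset\mathbb R^k$ be bounded, open and semialgebraic. Let $G_\nu(p,u)$ be $C^1$ semialgebraic functions of bounded complexity on $U\times\mathbb R^l$. After passing to a subsequence, there is a closed semialgebraic set $U_0$ of dimension less than $k$ with the following property. Every point of $U\setminus U_0$ has a neighborhood $U'$ and a constant $R$ such that, for all large $\nu$,*

$$|\nabla_pG_\nu|\le R\,(|G_\nu|+|u||\nabla_uG_\nu|)\quad\text{on }U'\times\mathbb R^l. \tag{3}$$

**Proof:** Let $B_\nu(R)$ be the set of $p\in U$ at which the inequality fails for some $u$. Let $A_\nu$ be the closure of $\{(p,s):0<s\le1,\ p\in B_\nu(1/s)\}$. If infinitely many $A_\nu$ are empty we are done. Otherwise pass to a Hausdorff limit $A$ and put $U_0=\{p:(p,0)\in A\}$. Then (3) holds near every point of $U\setminus U_0$.

Suppose that $U_0$ contains a ball. Then for some $R_\nu\to\infty$, every point of the ball is within $1/R_\nu$ of $B_\nu(R_\nu)$. Along a subsequence, the boundaries of these sets converge to a set of dimension less than $k$. So a fixed smaller ball avoids the boundaries, and lies in $B_\nu(R_\nu)$ for large $\nu$.

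On that ball choose a violating $u_\nu(p)$ semialgebraically, and let $g_\nu(p)=G_\nu(p,u_\nu(p))$. Almost everywhere $\nabla_pG_\nu=\nabla g_\nu-Du_\nu^\top\nabla_uG_\nu$. Hence $|\nabla g_\nu|>R_\nu|g_\nu|$ or $|Du_\nu|>R_\nu|u_\nu|$. By Fubini's theorem and bounded complexity, $g_\nu$ or a coordinate of $u_\nu$ satisfies (2), with $R_\nu$ divided by a constant, on an axis-parallel segment whose length is bounded below. This is impossible. □

We call the points of $U_0$ *exceptional*.

### 2.1 Few curves are enough

Fix $r\ge1$. A *curve* will mean a polynomial map $\mathbb R\to\mathbb R^D$ of degree at most $r$. We first show that limits of rescaled orbits are smooth outside a countable set of times, however large the coefficients become. Below, $\nabla$ acts on $y$, $\Delta$ is the forward difference, and the index $\nu$ is often suppressed.

**Lemma 4.** *Let $n=n_\nu\to\infty$, $\eta=1/n$ and $t_k=k\eta$. Let $\Psi_\nu(t,y)$ be polynomials of bounded degree with $\nabla^2\Psi_\nu\succeq-I/\eta$. Suppose that*

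$$y_0=0,\qquad y_{k+1}=y_k+\eta(\nabla\Psi_\nu(t_k,y_k)+z_k),\qquad \eta\sum_{k<n}|z_k|^2\to0,$$

*and that the piecewise linear interpolants $y^\nu$ satisfy $\int_0^1|\dot y^\nu|^2\le1$. Then a subsequence converges uniformly to a function $y$. Moreover, outside a countable closed subset of $[0,1]$, every time has a neighborhood on which $y$ is $C^{r+1}$ and $\dot y^\nu\to\dot y$ in $L^2$.*

**Proof:** Uniform convergence follows from the Arzelà–Ascoli theorem. Call a time in $(0,1)$ *regular* if it has a neighborhood as stated, and call all other times *singular*. The singular set is closed and can only shrink along subsequences. We may therefore extract countably many subsequences and diagonalize.

Put $w_k=\nabla\Psi(t_k,y_k)$. We have $|y_k|\le1$, $\sum|\Delta y_k|^2\le\eta$, and eventually $\eta\sum|w_k|^2\le2$. We may assume that the measures $\eta\sum|w_k|^2\delta_{t_k}$ converge weakly to a measure $\mu$.

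*Step 1: an energy inequality.* Let $O$ be a bounded convex open set in $(t,y)$-space. On it fix a function $\Phi$ of bounded $C^2$ norm and a Lipschitz function $\omega\ge0$. Let $G=\Psi_\nu-\lambda_\nu(t)-\Phi$ with $\lambda_\nu\in C^1$, and let $\mathcal L=\partial_t+\nabla\Phi\cdot\nabla$. Suppose that, for large $\nu$,

$$|\mathcal LG|\le R(|G|+\omega|\nabla G|)\quad\text{on }O. \tag{4}$$

Write $G_k,\omega_k,v_k$ for the values of $G,\omega,\nabla G$ at $(t_k,y_k)$. We claim that for steps in a fixed compact subset of $O$,

$$G_{k+1}-G_k\ge\tfrac\eta4|v_k|^2-C\eta(|G_{k+1}|+\omega_{k+1}^2)-\varepsilon_k,\qquad \varepsilon_k\ge0,\quad\sum\varepsilon_k\to0. \tag{5}$$

To see this, solve

$$\dot q=\nabla\Phi+R\,\omega\,\frac{\nabla G}{\sqrt{|\nabla G|^2+\eta^2}}$$

backward from $q(t_{k+1})=y_{k+1}$ to time $t_k$. The speed is bounded, so the path stays in $O$. Along it, (4) gives $dG/dt\ge-R|G|-C\eta$. Therefore

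$$G(t_k,q(t_k))\le G_{k+1}+C\eta(|G_{k+1}|+\eta).$$

Also $q(t_k)=y_k+\eta(v_k+\xi)$, where $|\xi|\le|z_k|+C(\omega_{k+1}+|\Delta y_k|+\eta)$. For large $\nu$ we have $\nabla^2G\succeq-\frac6{5\eta}I$, so

$$G(t_k,q(t_k))-G_k\ge\eta\langle v_k,v_k+\xi\rangle-\tfrac35\eta|v_k+\xi|^2\ge\eta\left(\tfrac14|v_k|^2-|\xi|^2\right).$$

This proves (5), with $\varepsilon_k=C\eta(|z_k|^2+|\Delta y_k|^2+\eta)$.

*Step 2: making the energy finite.* Take the functions $\lambda_j$ of Lemma 2(b), and put $F^j=\Psi-\lambda_j$. We may assume that their boundedly many non-$C^1$ points converge. Away from the limits, apply Lemma 3 with $p=t$ and $u=y$. It follows that countably many open intervals $J$ cover all but countably many times, and that on each of them (5) holds for every $F^j$, with $\Phi=0$ and $\omega=2$.

On such an interval, $\operatorname{arsinh}F^j_k+Ct_k+\sum_{i<k}\varepsilon_i$ is nondecreasing in $k$. By Helly's theorem we may assume that $F^j_{\lfloor t/\eta\rfloor}$ converges pointwise in $[-\infty,\infty]$. For some $\alpha_j\le\beta_j$, the limit is $-\infty$ before $\alpha_j$, finite on $(\alpha_j,\beta_j)$, and $+\infty$ after $\beta_j$.

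Every subinterval of $J$ contains a time $t_k$ at which $|w_k|$, and hence $\min_j|F^j_k|$, is bounded independently of $\nu$. So every subinterval meets some $[\alpha_j,\beta_j]$. Thus the intervals $(\alpha_j,\beta_j)$ cover $J$ up to a finite set.

It now suffices to treat an interval $J$ on which one function $F=\Psi_\nu-\lambda_\nu$ satisfies $F_{\lfloor t/\eta\rfloor}\to E(t)$, with $E$ bounded. By monotonicity, $E$ has countably many discontinuities. Also by monotonicity, if $E$ is continuous at $t^*$, then $F_k$ is close to $E(t^*)$ for all $t_k$ near $t^*$ and all large $\nu$.

*Step 3: induction on dimension.* Put $\Gamma(t)=(t,y(t),E(t))$. We show that for every bounded semialgebraic $S\subset J\times\mathbb R^{D+1}$, along a subsequence, only countably many singular times have $\Gamma(t)\in S$. Taking $S$ to be a box then proves the lemma.

Induct on $\dim S$, and decompose $S$ into $C^{r+3}$ cells in the coordinates $(t,y,e)$. A cell on which $t$ is constant contributes at most one time. Consider any other cell. Let $p$ consist of $t$ and the free coordinates of $y$, so that $p$ ranges over an open set. On the cell, the remaining coordinates of $y$ equal some function $\vartheta(p)$. Let $u$ denote their difference from $\vartheta(p)$. Then $(p,u)$ is a coordinate system, and the cell is one of two kinds:

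- a *band*, where $u=0$ and $(p,e)$ ranges over an open set;
- a *graph*, where $u=0$ and $e=\psi(p)$.

In each case we apply Lemma 3. The exceptional part of the cell has smaller dimension and is handled by induction. So let $\Gamma(t^*)$ be a nonexceptional point of the cell.

*Bands.* Apply Lemma 3 to $F-e$, with parameters $(p,e)$. We show that $t^*$ is a discontinuity of $E$ or an atom of $\mu$, which leaves countably many possibilities.

Suppose it is neither. For small $\theta$, large $\nu$ and $t_k\in[t^*,t^*+\theta]$, evaluate (3) at $e=F_k$. The derivative in $e$ is $-1$, so

$$1\le R|u_k||w_k|.$$

Put $\mu_\theta=\mu([t^*,t^*+\theta])$. Since $u$ vanishes at $(t^*,y(t^*))$, we have $|u_k|\le C(\theta+\sqrt{\theta\mu_\theta})+o(1)$. Summing with weights $\eta$ gives

$$\theta\le C(\theta+\sqrt{\theta\mu_\theta})\sqrt{\theta\mu_\theta}.$$

This fails as $\theta\to0$, because $\mu_\theta\to0$.

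*Graphs.* Let $Du$ be the Jacobian of $u$ in $y$. It has full rank and depends only on $p$. Define

$$\Phi=\psi(p)+\langle b(p),u\rangle,\qquad b=-(Du\,Du^\top)^{-1}(\partial_tu+Du\,\nabla\psi).$$

Then $\mathcal Lu=0$ where $u=0$, so locally $|\mathcal Lu|\le C|u|$. Apply Lemma 3 to $G=F-\Phi$. Since $\mathcal LG=\mathcal Lp\cdot\nabla_pG+\mathcal Lu\cdot\nabla_uG$, condition (4) holds with $\omega=|u|$ on a ball about $(t^*,y(t^*))$.

Let $t'<t''$ be within a small $\theta$ of $t^*$, with $\Gamma(t')$ and $\Gamma(t'')$ in the cell. At both times $G_k\to0$ and $u_k\to0$. Over the steps between them put

$$\hat G=\max|G_k|,\qquad \hat u=\max|u_k|,\qquad V=\eta\sum|v_k|^2.$$

Sum (5) forward from $t'$, backward from $t''$, and over the whole interval. This gives

$$\hat G+V\le C\theta(\hat G+\hat u^2)+o(1).$$

Next, $\Delta u_k=\eta\mathcal Lu+\eta Du\,(v_k+z_k)+O(\eta^2+|\Delta y_k|^2)$, so

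$$\hat u\le C\theta\hat u+C\sqrt{\theta V}+o(1).$$

The constants do not depend on $\theta$. For small $\theta$ we obtain $V\le C\theta^2V+o(1)$, and hence $V\to0$.

Thus $\dot y^\nu\to\nabla\Phi(t,y)$ in $L^2(t',t'')$. The limit solves $\dot y=\nabla\Phi(t,y)$ there, so all of $(t',t'')$ is regular. A neighborhood of $t^*$ therefore contains at most two singular times with $\Gamma$ in the cell. Countably many such neighborhoods cover all the times $t^*$, which completes the induction. □

A *window* is an interval of integer times. Consecutive windows share an endpoint.

**Theorem 1.** *Fix $D,d,r$ and $\frac1{r+1}<\alpha\le1$. There is a constant $C$ with the following property. Let $P$ be admissible of degree at most $d$, and let $x_0,\dots,x_n$ be a $\zeta$-orbit of $M$ with steps of length at most $L$. For every $\sigma>0$ with $\sigma\ge Cn\zeta$, the interval $[0,n]$ splits into at most $C(1+nL/\sigma)^\alpha$ windows, on each of which the orbit is within $\sigma$ of a curve.*

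**Proof:** Define the *excess* $a(I)$ of a window of $|I|$ steps by

$$a(I)^2=\min_{\text{curves }c}\ |I|\sum_{\text{steps }k\text{ of }I}|\Delta x_k-\Delta c(k)|^2.$$

Translate the minimizer to agree with the orbit at the left end. By Cauchy–Schwarz it stays within $a(I)$ of the orbit on $I$. A single step has excess zero.

We claim that for some $C_0$, every window with $a(I)>C_0|I|\zeta$ splits into at most $C_0$ windows $I_j$ with

$$\sum_ja(I_j)^\alpha\le\tfrac12a(I)^\alpha. \tag{6}$$

Otherwise take a counterexample for each $C_0=\nu$. Write its window as $[0,n]$, with excess $a$ and minimizer $c$. Then $n>\nu$, since splitting into single steps would otherwise work. Put

$$y_k=\frac{x_k-c(k)}a,\qquad \Psi(t,y)=\frac n{a^2}\Big(P(c(nt)+ay)-a\langle c(nt+1)-c(nt),y\rangle\Big).$$

These satisfy the hypotheses of Lemma 4, with $|z_k|\le n\zeta/a<1/\nu$. On any subwindow, the excess of $(y_k)$ is that of $(x_k)$ divided by $a$.

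The singular set is countable and compact. So it has a neighborhood in $[0,1]$ consisting of finitely many disjoint intervals whose lengths satisfy $\sum\theta_j^{\alpha/2}<1/4$. On these intervals the excess of $(y_k)$ is at most $\sqrt{\theta_j}+o(1)$.

Cut the remainder into $O(1/\theta)$ intervals of length at most $\theta$. Comparison with Taylor polynomials of $y$ bounds each of their excesses by $C\theta^{r+1}+o(1)$. Since $(r+1)\alpha>1$, a small fixed $\theta$ makes their total contribution less than $1/4$. Rounding the endpoints to multiples of $\eta$ gives (6) with a bounded number of windows, a contradiction.

Now split recursively as long as the excess exceeds $\sigma$. The initial excess is at most $nL$. By (6), at most $2^{-i}(nL/\sigma)^\alpha$ windows are split at depth $i$. Summing over $i$ proves the theorem. □

### 2.2 Correcting a curve

From now on $W$ is an integer larger than a suitable constant. A rational is *short* if it has $O(\log W)$ bits, and *quickly* means in time $(\log W)^{O(1)}$.

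Deviations from a curve $c$ obey, to first order, a linear recurrence with matrix $A(k)=I+\nabla^2P(c(k))$. So let $A(s)$ be any symmetric matrix of real polynomials of bounded degree, with $A(s)\succeq0$ for real $s$. Put

$$g(k)=\ln\max(1,\|A(k)\|),\qquad \Lambda(k)=\sum_{0\le i<k}g(i).$$

**Lemma 5.** *Every window of at most $W$ steps splits into $O(\ln^2W)$ windows, each a single step or* calm. *A calm window $[s_0,s_0+n_0]$ has $n_0$ a power of two and satisfies:*

*(a) $g(k)=(1+o(1))g(s_0)$ throughout, uniformly as $W\to\infty$.*

*(b) If $\Sigma=\sum_{k_1\le k<k_2}g(k)>0$ on a subwindow, then $\|A(k_2-1)\cdots A(k_1)\|\ge e^\Sigma/2$.*

*(c) $\|A(s+j-1)\cdots A(s)\|\le2e^{2n_0g(s_0)}$ for $j\le n_0$ and complex $s$ with $|s-s_0|\le9n_0$.*

*If the coefficients of $A$ and the endpoints are short, the splitting can be found quickly.*

**Proof:** Let $\chi(s,\mu)$ be the square-free part of the characteristic polynomial, with roots $\mu_i(s)$. By symmetry $\chi(s,A(s))=0$ for real $s$, hence for all $s$. So each entry of the eigenprojection $\Pi_i(s)$ has the form $N(s,\mu_i)/\partial_\mu\chi(s,\mu_i)$ for a polynomial $N$. It is a root of the nonzero polynomial $\operatorname{Res}_\mu(\chi,Y\partial_\mu\chi-N)$. Likewise $\mu_i-1$ is a root of $\chi(s,Y+1)$. Let $Z$ be the union of the sets $Z(Q)$ of these polynomials. It has $O(1)$ points and contains the zeros of the discriminant of $\chi$.

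Proceed from left to right. At $s_0$ take the largest power of two $n_0$ that fits and satisfies $n_0\ln W\le\operatorname{dist}(s_0,\operatorname{Re}Z)$. If there is none, take a single step. This produces $O(\ln^2W)$ windows. A lower estimate of the distance that is accurate to within 1 serves equally well, and can be computed quickly.

The $\mu_i$ and $\Pi_i$ are holomorphic on the disc of radius $\frac13n_0\ln W$ about $s_0$. Apply Lemma 1 on that disc, followed by Cauchy's estimate. For $|s-s_0|\le10n_0$ this gives

$$|\mu_i(s)-\mu_i(s_0)|\le o(1)\,|\mu_i(s_0)-1|,\qquad \|\Pi_i'(s)\|=o(1/n_0).$$

The first bound gives (a). Since $\mu_i(s_0)\ge0$, it also gives $|\mu_i(s)|\le e^{2g(s_0)}$.

Put $U(s)=\sum_i\Pi_i(s)\Pi_i(s_0)$ and $A_0(s)=\sum_i\mu_i(s)\Pi_i(s_0)$. Then

$$A=UA_0U^{-1},\qquad U=I+o(1),\qquad U(s+1)^{-1}U(s)=I+o(1/n_0).$$

So a product of at most $n_0$ consecutive matrices $A$ differs from the corresponding product of matrices $A_0$ by at most $o(1)\prod\|A_0\|$. The $\Pi_i(s_0)$ are orthogonal projections, which gives (c). On the real segment the $\mu_i$ are distinct and nonnegative, so one of them is always the largest. The norm of a product of the $A_0$ is then the product of their norms, which gives (b). □

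**Lemma 6.** *Let $A(s)$ and a polynomial vector $e(s)$ of bounded degree have short coefficients. Let $n\le W$ and $\Lambda(n)=O(\ln W)$. Then the affine map $y_0\mapsto y_n$ defined by $y_{k+1}=A(k)y_k+e(k)$ can be computed quickly to within $W^{-100}$.*

**Proof:** Write affine maps as matrices of order $D+1$, and consider a calm window with $s_0$ shifted to 0. Let $B_j(s)$ be the product of the $2^j\le n_0$ steps starting at $s$. By Lemma 5(a) and (c), $\|B_j(s)\|\le B=W^{O(1)}$ for $|s|\le8n_0$.

Compute these polynomials from $B_{j+1}(s)=B_j(s+2^j)B_j(s)$. After each product, truncate at degree $q=\lceil\ln^4W\rceil$ and round the coefficients, in the variable $s/n_0$, to $O(q)$ bits.

Let $\delta_j$ be the error on the disc $|s|\le2n_0-2^j$. By Cauchy's estimate, truncation has norm at most $q+1$ on such a disc, and the tail of the exact polynomial is at most $B4^{-q}$. Hence

$$\delta_{j+1}\le3B(q+1)\delta_j+2B4^{-q}.$$

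After at most $\log_2W$ doublings the error is below $2^{-q}$. Multiplying the maps of the $O(\ln^2W)$ windows increases it by a factor of at most $e^{O(\ln^3W)}$. □

### 2.3 Finding the curves

Let $P$ be admissible, with short coefficients. Let $\rho\in[1/W,1]$ be short, and assume

$$\|\nabla^jP(x)\|\le\ln^2W\qquad(j=1,2,3;\ |x|\le4\rho). \tag{7}$$

Put $\kappa=W^{-60}$. In this section, rounding is to multiples of $W^{-r-100}$.

**Specifying the Predict function.** At the current point $x$ and time $t$, find the largest $\ell\le T-t$ for which some curve with $c(0)=x$ satisfies

$$\sum_{k<\ell}|c(k+1)-M(c(k))|^2\le(W^5\kappa)^2. \tag{8}$$

A straight line shows that $\ell\ge1$. By the power-sum formulas, (8) is one polynomial inequality of bounded degree in $rD$ unknowns, with short coefficients. It can be decided quickly, and an algebraic solution of bit size $O(\log W)$ can be found quickly (Basu et al., 2006, Chapter 13). Binary search gives $\ell$. Round the nonconstant coefficients of the solution.

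Let $A(k)=I+\nabla^2P(c(k))$. Lemma 5(a) gives a quick estimate of $\Lambda(k)$, accurate up to a factor $1+o(1)$ and an additive 1. Predict returns $c$ and the least $n$ of three numbers:

- $\ell$;
- the first $k$ with $|c(k)|\ge2\rho$;
- the first $k$ at which the estimate of $\Lambda(k)$ reaches $21\ln W$.

By (7), $g(k)=O(\ln\ln W)$ for $k<n$. So $\Lambda(n)\le22\ln W$ always, and $\Lambda(n)\ge20\ln W$ if the third rule determines $n$.

**Specifying the Correct function.** Continuing from $c(n)$ would introduce errors as large as the tolerance in (8), and Theorem 1 says nothing at that scale. Correct removes them. With $e(k)=M(c(k))-c(k+1)$, it uses Lemma 6 to solve

$$y_{k+1}=A(k)y_k+e(k).$$

It does so for the $2D$ initial vectors $y_0$ equal to $\pm\kappa$ times a coordinate vector, and returns the longest $y_n$. This small push prevents the algorithm from spending many rounds on an unstable ridge.

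> **Algorithm 1** FAST-FORWARD$(P,\rho,x,T)$
>
> $t\leftarrow0$
> **while** $t<T$ and $|x|<\rho$ **do**
> &emsp; $(c,n)\leftarrow$ Predict$(x,T-t)$
> &emsp; $y_n\leftarrow$ Correct$(c,n)$
> &emsp; record $(c,n)$, which stands for $x_{t+k}=c(k)$, $0\le k<n$
> &emsp; $x\leftarrow c(n)+y_n$, rounded; $\ t\leftarrow t+n$
> record $x_t=x$

**Theorem 2.** *Fix $D$, $d$ and $0<\beta<1$, and let $r=\lceil60/\beta\rceil$. Let $P$ be admissible of degree at most $d$, with short coefficients, and let $P$ and $\rho$ satisfy the assumptions above. Let $x$ be short, $|x|<\rho$ and $T\le W$. Then Algorithm 1 runs in time $O(W^\beta)$ and records a $W^{-30}$-orbit of $M$ from $x$. The orbit has $T$ steps or ends at a point of norm at least $\rho$. All its earlier points have norm below $2\rho$.*

**Proof:** *Accuracy.* In each round $|e(k)|\le2W^5\kappa$ for $k<n$. Hence

$$|y_k|\le e^{\Lambda(k)}W^7\kappa\le W^{-31}\qquad(0\le k\le n). \tag{9}$$

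The assertions about the recorded orbit follow.

For the running time, define a second sequence $\tilde x$ that is never computed in full. At the ends of rounds it equals the current point. Inside a round that starts at time $t$, put $\tilde x_{t+k}=c(k)+y_k$. Its errors come from the push $y_0$, from rounding, and from the quadratic remainder of $M$. By (7) and (9), that remainder is at most $W^{-62}\ln^2W$. So $\tilde x$ is a $W\kappa$-orbit, with steps of length at most $W$.

*Windows.* Apply Theorem 1 to $\tilde x$, with $\alpha=1/r$ and $\sigma=W^3\kappa$. It gives $O(W^{59/r})$ windows. Let $\bar c$ be the curve of one of them, and $t_1$ its right end.

If a round starts at a time $t<t_1$ in this window, consider the curve $k\mapsto\bar c(t+k)+\tilde x_t-\bar c(t)$. Up to time $t_1$ it stays within $2W^3\kappa$ of $\tilde x$, so its error per step is at most $W^4\kappa$. It therefore satisfies (8), and

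$$\ell\ge t_1-t. \tag{10}$$

Subdivide the window by Lemma 5, applied to $\bar A(s)=I+\nabla^2P(\bar c(s))$. We claim that every round but the last reaches the right end of the subwindow in which its first step lies. This gives $O(W^{59/r}\ln^2W)$ rounds. Each is performed quickly, so the claim proves the theorem.

*Proof of the claim.* Suppose that a round other than the last stops earlier. Then its subwindow is calm. By (10), the first rule did not determine $n$. Nor did the second, since it would end the loop. Hence $20\ln W\le\Lambda(n)\le22\ln W$, and $n\to\infty$ as $W\to\infty$.

By (7) and (9), $\|A(k)-\bar A(t+k)\|\le W^{-30}$ for $k<n$. So the corresponding sums of $g$ differ by at most $W^{-29}$, and the corresponding matrix products differ by $O(W^{-29})e^{\Lambda(n)}$. Lemma 5(b) now gives

$$\|A(n-1)\cdots A(0)\|\ge W^{20}/3.$$

Some coordinate vector is stretched by at least $W^{20}/(3\sqrt D)$, and Correct tries both of its signs. Thus $|y_n|\ge W^{19}\kappa$.

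On the other hand, Lemma 5(a) gives $\Lambda(k)\le3\ln W$ for $k\le n/10$. For those $k$, (9) gives $|y_k|\le W^{10}\kappa$. The sequence $y_k$ is within $2W^3\kappa$ of the curve $\bar c(t+k)-c(k)$ on all of $[0,n]$. Lagrange interpolation at $r+1$ nearly equally spaced integers of $[0,n/10]$ then yields $|y_n|=O(W^{10}\kappa)$. This is a contradiction. □

## 3 Running time and discussions

**Speedup of FF-MS over step-by-step MS.** FF-MS precomputes admissible models of $\varphi$ on a fine grid. It advances each query by calling Algorithm 1 repeatedly, each time with the model of the nearest grid point.

**Theorem 3.** *Fix $D$ and $\gamma>0$. Let $W=N+T+1/\tau$, and let the data have rational coordinates of $O(\log W)$ bits. After $O(NW^\gamma)$ preprocessing time, a deterministic algorithm computes from any data point a $\tau$-orbit $x_0,\dots,x_T$ of Gaussian MS, given as a list of polynomial curves. It takes time*

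$$O\big(\min(K,\,1+L)\,W^\gamma\big),\qquad L=\sum_t|x_{t+1}-x_t|.$$

*In particular, all $N$ queries take time $O(NKW^\gamma)$.*

**Proof:** Assume $\gamma<1$, and enlarge $W$ to a sufficiently large integer. Put

$$\beta=\frac\gamma{D+3},\qquad \rho=\frac1{\lceil W^\beta\rceil},\qquad R=\lceil5\sqrt{\ln W}\rceil.$$

Use a grid of spacing $\rho/D$. Call a grid point $z$ *active* if some data point lies within $\lceil\sqrt{2\ln2N}\rceil+1$ of it. If $f(x)\ge1/2$, the grid point nearest to $x$ is active and within $\rho/2$ of $x$. There are $O(K(R/\rho)^D)$ active points.

*Models.* Take an active $z$ as the origin. Define $\varphi_z$ like $\varphi$, using only the data within distance $R$ of $z$. On the ball $|x|\le4\rho$ we have $f\ge W^{-2}$, while the omitted points contribute at most $W^{-11}$ to $f$ and $\nabla f$. So $\varphi_z$ and $\nabla\varphi_z$ are within $W^{-8}$ of $\varphi$ and $\nabla\varphi$ there.

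The derivatives of the convex function $\varphi_z+|x|^2/2$ are cumulants of distributions supported in a ball of radius $R$. Those of order $j$ are therefore $O(R^j)$ on all of $\mathbb R^D$.

Fix an even $d\ge3+5/\beta$. To the Taylor polynomial of $\varphi_z$ of degree $d-1$, add $CR^d|x|^d+W^{-5}|x|^2$. For a large enough constant $C$, the Hessian of the sum is everywhere at least $(-1+|x|^{d-2}+2W^{-5})I$. Rounding the coefficients to multiples of $W^{-6}$ thus gives an admissible polynomial $P_z$.

On $|x|\le4\rho$, the value and first three derivatives of $P_z$ are within $W^{-4}$ of those of $\varphi_z$. In particular (7) holds. The coefficients of $P_z$ are computed from $O(1)$ weighted moments of the nearby data. Each data point contributes to $O((R/\rho)^D)$ models, which gives the preprocessing bound.

*Queries.* By Theorem 2, the concatenated output is a $W^{-3}$-orbit of $m$ as long as the grid points used are active. Since $\varphi(x_0)\ge0$, inequality (1) then gives $f(x_t)\ge1/2$. By induction, they always are active.

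Every call but the last moves the query by at least $\rho/2$. The time is therefore $O((1+L)W^{2\beta})$.

*Length.* Put $v_t=|\nabla\varphi(x_t)|$, which is $O(\ln^2W)$. Steps with $v_t\le1/W$ have total length at most 2.

Fix an active $z$ and $v=2^i/W$ with $i\ge0$. Consider the steps made with $P_z$ that have $v<v_t\le2v$. At their starting points $|\nabla P_z|\le3v$. By (1), the values of $P_z$ at any two of these points differ by at least $v^2/2-O(W^{-4})\ge v^2/4$. Lemma 2(a) bounds the number of such steps by $O(1+\rho/v)$, and hence their total length by $O(v+\rho)$.

Summing over $v$ and $z$ gives $L=O(KW^{(D+1)\beta})$. So the time per query is also $O(KW^\gamma)$. □

**Running to convergence.** The stopping rule can be evaluated on the curves directly.

**Corollary 1.** *Fix $D$ and $\gamma>0$. Let $\epsilon,\tau\in(0,1)$ and $W=N+1/\epsilon+1/\tau$, with all inputs of $O(\log W)$ bits. A complete run of Gaussian MS with threshold $\epsilon$ and error at most $\tau$ in every iteration can be computed deterministically in time $O(NKW^\gamma)$.*

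**Proof:** Apply Theorem 3, with a smaller exponent, to $T=\lceil N(4\ln N+2)/\epsilon^2\rceil+1$ and tolerance $\min(\tau,\epsilon/4,1/T)$. Since $\varphi(x_0)\ge0$ and $\varphi\le\ln N$, inequality (1) gives $\sum_tv_t^2\le2\ln N+1$.

A step of length at least $\epsilon$ has $v_t\ge3\epsilon/4$. So each query has at most $(4\ln N+2)/\epsilon^2$ such steps, and some iteration before $T$ has none. On each curve these steps occupy $O(1)$ intervals of time, which root isolation finds. Steps between curves are checked directly. Sorting the intervals gives the first iteration outside all of them. □

**Accuracy of the converged points.** As Wang et al. (2007) observe, a bound for each iteration does not by itself bound the final error. Since FF-MS depends so weakly on $1/\tau$, it can absorb any polynomial amplification of errors.

**Corollary 2.** *Let $x_t^*$ be the exact orbit of a data point. Suppose we are given $\chi\ge1$ such that $\|Dm(x^*_{t-1})\cdots Dm(x^*_s)\|\le\chi$ for all $0\le s<t\le T$. For $\delta\in(0,1)$, FF-MS returns an orbit with $\max_t|x_t-x_t^*|\le\delta$. The assumptions and time bounds are those of Theorem 3, with $W=N+T+\chi+1/\delta$.*

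**Proof:** We have $f(x^*_t)\ge1$. Within distance 1 of such a point the second derivatives of $m$, which are third cumulants, are $O(N)$. As long as the errors $\delta_t=|x_t-x^*_t|$ are at most 1, they therefore satisfy

$$\delta_t\le\chi T\Big(\tau+CN\max_{s<t}\delta_s^2\Big),$$

where we may take $C\ge1$. With $\tau=\delta/(4CN\chi^2T^2)$, induction gives $\delta_t\le2\chi T\tau\le\delta$. □

**Summary and limitations.** Suppose that $\epsilon$ and $\tau$ are at least $N^{-O(1)}$. Then a complete run takes time $O(N^{2+\gamma})$ on every data set of logarithmic bit length. It takes time $O(N^{1+\gamma})$ when $K=N^{o(1)}$, as happens for pixels in a bounded color space at a fixed bandwidth. The algorithm is deterministic, so repeated runs give identical output.

The constant in Theorem 1 comes from compactness, and we have no bound on it. We make no claim about practical speed. Without a bound such as $\chi$, the output may end in a different cluster from the exact orbit, as may that of any method with only a per-iteration guarantee. The Gaussian kernel is used in an essential way, through the identity $m=x+\nabla\varphi$.

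## 4 Conclusions

In fixed dimension, Gaussian mean shift can be followed with an error guarantee on every iteration, at a cost subpolynomial in the number of iterations and in the inverse tolerance. Up to such factors, a query pays for the number of bandwidths it travels, however many steps it takes. It remains open whether the factor $W^\gamma$ can be made polylogarithmic with effective constants, and whether the result extends to other smooth kernels.
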